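# AdaBoost is attribute-efficient for decision lists and linear threshold functions under unconcentrated distributions, but not for lists of width two

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that smooth boosters learn decision lists and linear threshold functions from few examples when the relevant variables have an unconcentrated distribution. They asked whether smoothness is critical, or whether AdaBoost does as well. We show that the answer changes between width one and width two. AdaBoost attains both of their guarantees, and for linear threshold functions we improve their exponential dependence on concentration and accuracy to a quasipolynomial one. When rules may test two literals, there are noise-free sources with uniform relevant variables on which MadaBoost needs only $(\log n)^{1+o(1)}$ examples, while AdaBoost fails with $n/3$ examples no matter when it is stopped. For such lists, the coefficient of $\log n$ in the worst-case sample complexity of AdaBoost is a tower of twos of height $\Theta(\log(1/\epsilon))$.

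## 1 Introduction

A decision list of width $w$ [20] is a function $f:\{0,1\}^n\to\{-1,1\}$ given by rules

**if** $C_1$ **then** $b_1$ **else if** $C_2$ **then** $b_2$ ... **else** $b_p$,

where each $C_i$ is a conjunction of at most $w$ literals. A learner is *attribute-efficient* if its sample size is polynomial in the length of the list, $1/\epsilon$ and $\log n$ [3].

Long and Servedio [15] gave such a learner for width one, assuming that the relevant variables are not too concentrated. They used a *smooth* booster, which never gives an example much more than its initial weight, and their proof depends on this property. AdaBoost [9] is not smooth in general [4], yet it did nearly as well in their experiments. They asked whether smoothness is critical, and whether AdaBoost learns decision lists attribute-efficiently under the uniform distribution. We answer both questions.

**The approach and results.** We use the model of [15]. The target $f$ depends on $k$ of the $n$ variables, examples are drawn from a distribution $\mathcal D$, and labels are noise-free. Let $\mathcal D^{rel}$ be the marginal on the relevant variables, let $\mathcal U$ be uniform on them, and put $\tau=\|\mathcal D^{rel}\|_2/\|\mathcal U\|_2$. The remaining variables may depend arbitrarily on the relevant ones.

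The weak learner returns a hypothesis of least weighted training error from a class $\mathcal H$. Each member of $\mathcal H$ is a $\pm1$-valued function of at most $d$ variables, and $\mathcal H$ is closed under negation and under fixing variables. It contains the literals, and in Theorems 3 and 4 also the conjunctions of two literals. Decision trees of any fixed depth at least two are an example. Constants may depend on $d$, logarithms are binary unless written $\ln$, and $\epsilon\le1/2$.

In the two settings studied in [15], smoothness is unnecessary.

**Theorem 1** *Let $f$ be a decision list of width one. With $\mathrm{poly}(\tau/\epsilon)$ rounds and $\mathrm{poly}(\tau/\epsilon)\log(n/\delta)$ examples, AdaBoost has error at most $\epsilon$ with probability $1-\delta$.*

**Theorem 2** *Let $f$ be a linear threshold function. The same conclusion holds with $\mathrm{poly}(k)\,(\tau/\epsilon)^{O(\log(\tau/\epsilon))}$ in place of $\mathrm{poly}(\tau/\epsilon)$.*

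Our main result is that smoothness becomes critical at width two. Let $\mathrm{tow}(h)$ be a tower of $\lfloor h\rfloor$ twos.

**Theorem 3** *There are $c_1,c_2>0$ with the following property. Let $\epsilon$ be sufficiently small, let $\epsilon^{-c_1}\le m\le\mathrm{tow}(c_2\log(1/\epsilon))$, and let $n\ge3m$. Then there are a width-two list $f$ with $O(\log^2m)$ rules and a distribution $\mathcal D$ with $\tau=1$ such that:*

*(a) With probability at least $0.9$ over $m$ examples, AdaBoost has error greater than $\epsilon$ after every round $t=1,2,3,\dots$.*

*(b) Given at least $\epsilon^{-6}\log n$ examples and the same weak learner, MadaBoost reaches error $\epsilon$ in $O(\epsilon^{-3})$ rounds with probability at least $0.9$.*

Take $\epsilon=2^{-\Theta(\log^*n)}$. Then every sample size between $\log n$ and $n/3$ is defeated by some source, although $(\log n)^{1+o(1)}$ examples suffice for MadaBoost on all these sources. No stopping rule or validation set can help, because none of AdaBoost's hypotheses is accurate. The height of the tower is optimal up to a constant factor:

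**Theorem 4** *Let $f$ be a decision list of width two. With $\mathrm{tow}(O(\log(\tau/\epsilon)))$ rounds and $\mathrm{tow}(O(\log(\tau/\epsilon)))\cdot\log n$ examples, AdaBoost has error at most $\epsilon$ with probability at least $0.9$.*

The two widths differ in how rare inputs can be ignored. At width one, truncating the list gives a weighted vote that abstains on rare inputs and is never wrong. At width two, rarely used rules can precede commonly used ones. A vote that omits them is sometimes wrong by a large amount. A smooth booster can disregard those mistakes. The exponential loss forces AdaBoost to repair them, and each repair creates exponentially larger mistakes earlier in the list.

**Relation to Previous Work.** Jackson and Craven [14] proved that AdaBoost is attribute-efficient for threshold functions of small integer weight, but decision lists can need exponential weight. Our upper bounds use the convergence theorem of Mukherjee, Rudin and Schapire [17], from which Theorem 1 follows quickly. That paper also gives feature matrices on which the exponential loss converges slowly; it does not treat test error.

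The bound for linear threshold functions in [15] is $\mathrm{poly}(k)\,2^{\tilde O((\tau/\epsilon)^2)}$. Diakonikolas and Servedio [6] obtained $\epsilon$-approximators of weight $\mathrm{poly}(k)\,2^{\tilde O(\epsilon^{-2/3})}$. De, Diakonikolas, Feldman and Servedio [5], building on Goldberg [11], improved this to $\mathrm{poly}(k)\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. An approximator can have large exponential loss, so we construct an exact representation instead, and also save a logarithm in the exponent.

The familiar advantage of smooth boosting is noise tolerance [22], and the familiar failure of AdaBoost uses label noise [16]. Without noise, Høgsgaard, Larsen and Ritzert [13] showed that AdaBoost's sample complexity can be suboptimal by a logarithmic factor. Blanc, Hayderi, Koch and Tan [2] determined the sample overhead of smooth boosting itself. We know of no earlier separation between AdaBoost and smooth boosting in the model of [15].

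## 2 AdaBoost and Smooth Boosting

A *vote* is a function $F=\sum_i\alpha_ih_i$ with $h_i\in\mathcal H$. Its *weight* $\|F\|$ is the least possible value of $\sum_i|\alpha_i|$. A vote is a polynomial of degree at most $d$, and $|F|\le\|F\|$ everywhere. The *advantage* of $h$ under a distribution $P$ is $\mathbf E_P[fh]$. By averaging, if $\mathbf E_P[fG]\ge\rho>0$ then some $h\in\mathcal H$ has advantage at least $\rho/\|G\|$. This is the discriminator lemma [12].

We view conjunctions as $0/1$-valued, with the empty conjunction in the default rule. The *standard vote* of rules $(C_1,b_1),\dots,(C_p,b_p)$ is $V=\sum_i2^{p-i}b_iC_i$. It has weight at most $2^p-1$. If rule $i$ is the first one satisfied, then $1\le b_iV<2^{p-i+1}$. If none is satisfied, then $V=0$.

Let $Z(F)$ be the average of $e^{-fF}$ over the $m$ training examples. It bounds the training error of $\mathrm{sgn}(F)$. AdaBoost starts from $F_0=0$. In round $t$ it weights the examples in proportion to $e^{-fF_{t-1}}$, takes $h_t$ of largest advantage $\gamma_t$, and sets $F_t=F_{t-1}+\mathrm{artanh}(\gamma_t)h_t$. Then
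$$Z(F_t)=Z(F_{t-1})\sqrt{1-\gamma_t^2}.\tag{1}$$
If $\gamma_t=1$, it stops and outputs $h_t$. Ties are broken arbitrarily, except that variables which are constant on the training set are not used.

A reweighting of the sample is *$\kappa$-smooth* if no example has weight above $\kappa/m$. MadaBoost [7] uses only $O(1/\epsilon)$-smooth reweightings until its training error is $\epsilon$. It gets there in $O(1/(\epsilon\gamma^2))$ rounds if all advantages are at least $\gamma$.

We use the standard generalization bound [21, Chapter 4]. With probability $1-\delta$, every vote of $T$ hypotheses has error at most its training error plus
$$O\left(\sqrt{\frac{T\log(m|\mathcal H|)+\log(1/\delta)}{m}}\right).\tag{2}$$
Here $|\mathcal H|=O(n^d)$.

**Fact 1** ([17], Lemmas 3 and 4) *Let $\|G\|\le B$ and $R_t=\ln(Z(F_t)/Z(G))$. As long as $R_t>0$, we have $\gamma_{t+1}\ge(R_t/B)^3$.*

**Lemma 1** *Suppose $\|G\|\le B$ and $\mathbf E_{\mathcal D}[e^{-fG}]\le\epsilon/200$. With $T=\lceil2B^7\rceil$ rounds and $\mathrm{poly}(B/\epsilon)\log n$ examples, AdaBoost has error at most $\epsilon$ with probability at least $0.9$. If also $fG\ge0$ everywhere, then $\mathrm{poly}(B/\epsilon)\log(n/\delta)$ examples give probability $1-\delta$.*

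**Proof:** Markov's inequality gives $Z(G)\le\epsilon/6$ with probability at least $0.97$. If $fG\ge0$, Hoeffding's inequality gives this with probability $1-\delta/2$. We have $R_0\le B$. By (1) and Fact 1, $R_t$ drops by at least $1/(2B^6)$ in each round that starts with $R_t\ge1$. Hence $R_T\le1$ and $Z(F_T)\le eZ(G)<\epsilon/2$. Now apply (2). ∎

The lower bound needs one further property of AdaBoost, which rests on a standard inequality (see [17]).

**Lemma 2** *If $\|G\|\le B$ and $fG\ge1$ on the training set, then $\|F_t\|\le2B\ln(1/Z(F_t))$ for all $t$.*

**Proof:** Every $\gamma_t$ is at least $1/B$. Comparing power series gives $\gamma\,\mathrm{artanh}(\gamma)\le-\ln(1-\gamma^2)$. By (1), step $t$ therefore has size at most $2B\ln(Z(F_{t-1})/Z(F_t))$. Sum over the rounds. ∎

## 3 Low-loss votes for decision lists

For any event $E$ determined by the relevant variables, Cauchy–Schwarz gives
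$$\mathcal D(E)\le\tau\sqrt{\mathcal U(E)}.\tag{3}$$
A rule *decides* an input if it is the first rule that the input satisfies. In this section we may assume that the list mentions only relevant variables and that every rule decides some input.

**Lemma 3** *Let $f$ have width one and let $0<\eta\le1/2$. There is a vote $V$ of weight at most $2/\eta$ with $fV\ge0$ everywhere and $\Pr_{\mathcal U}[fV<1]\le\eta$.*

**Proof:** Take the standard vote of the first $p=\lceil\log(1/\eta)\rceil$ rules, or of all rules if there are at most $p$. If there are more than $p$, then the first $p$ test distinct variables, and they all fail with probability $2^{-p}$. ∎

**Lemma 4** *Let $f$ have width two. There is a vote $G$ of weight $\mathrm{tow}(O(\log(\tau/\epsilon)))$ with $\mathbf E_{\mathcal D}[e^{-fG}]\le3\epsilon$.*

**Proof:** Let $p_0$ be least such that the first $p_0$ conjunctions all fail with uniform probability at most $(\epsilon/\tau)^2$. Any $j$ variable-disjoint conjunctions all fail with probability at most $(3/4)^j$. So a maximal variable-disjoint family among the first $p_0-1$ has $O(\log(\tau/\epsilon))$ members, and its variables meet all of these conjunctions. We can thus partition the first $p_0$ rules into $R=O(\log(\tau/\epsilon))$ *chains*. Rule $p_0$ is a chain by itself, and in each other chain the rules share a literal.

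If a chain has more than $N$ rules, its first $N$ rules have second literals on distinct variables. These literals must all be false for a later rule of the chain to decide. That event therefore has uniform probability at most $2^{-N}$.

We choose the rules to keep in $R$ steps. Initially all chains are active. Put $\lambda=\ln(1/\epsilon)$ and $N_0=0$, and define
$$n_i=\lceil3\lambda2^{N_{i-1}}+2\log(\tau R^2/\epsilon)\rceil,\qquad N_i=N_{i-1}+n_i.$$
In step $i$, let $p_i$ be the least $p\le p_{i-1}$ such that every active chain has at least $n_i$ rules among the first $p$. If there is no such $p$, let $p_i=p_{i-1}$. In either case some active chain has at most $n_i$ rules among the first $p_i$. Keep those rules and retire that chain.

Let $G$ be $\lambda$ times the standard vote of the kept rules, in their original order. Then $\|G\|\le\lambda2^{N_R}\le\mathrm{tow}(O(\log(\tau/\epsilon)))$.

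Consider an input decided by rule $p$. If that rule is kept, the loss is at most $e^{-\lambda}=\epsilon$. If $p>p_0$, then $G=0$, and such inputs have probability at most $\epsilon$ by (3).

Otherwise $p_i<p\le p_{i-1}$ for some $i$, and the chain of rule $p$ is active in step $i$. At least $n_i$ rules of this chain precede $p$. All kept rules after $p$ belong to chains retired before step $i$, so $|G|\le\lambda2^{N_{i-1}}$. By (3), these inputs contribute at most
$$\sum_{i=1}^R\tau\sqrt{R\,2^{-n_i}}\,\exp(\lambda2^{N_{i-1}})\le\epsilon.\qquad∎$$

## 4 Low-loss votes for linear threshold functions

We combine the vertex representations used in [18, 6] with the maximal dissociated set argument from inverse Littlewood–Offord theory [23].

**Lemma 5** *Let $f$ be a linear threshold function of $k\ge1$ variables and let $0<\eta\le1/2$. There is a vote $V$ of weight $k\,(1/\eta)^{O(\log(1/\eta))}$ with $fV>0$ everywhere and $\Pr_{\mathcal U}[fV<1]\le\eta$.*

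**Proof:** The affine functions $L(x)=w\cdot x+w_0$ with $fL\ge1$ on $\{0,1\}^k$ form a nonempty polyhedron containing no line. Take a vertex $L$. Then $|L|=1$ at $k+1$ affinely independent points $x^0,\dots,x^k$. The matrix $X$ with rows $x^i-x^0$ is invertible, has entries in $\{0,\pm1\}$, and satisfies $\|Xw\|_\infty\le2$.

Let $\rho\ge1$ be least such that $\Pr_{\mathcal U}[|L|\le\rho]>\eta$, and put $V=L/\rho$. Only the weight bound needs proof.

Let $J=\{i:|w_i|>2\rho\}$. If $J$ is empty, then $\|w\|_1\le2k\rho$ and the bound is immediate. Otherwise the Erdős–Littlewood–Offord inequality [8] gives $\Pr[|L|\le\rho]\le|J|^{-1/2}$, so $|J|<\eta^{-2}$.

Let $I\subseteq J$ be maximal such that the subset sums of $(w_i)_{i\in I}$ are pairwise more than $2\rho$ apart, and put $r=|I|$. Once the variables outside $I$ are fixed, at most one setting of those in $I$ gives $|L|\le\rho$. Hence $1\le r<\log(1/\eta)$.

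By maximality, each $w_i$ with $i\in J\setminus I$ is within $2\rho$ of a $\{0,\pm1\}$-combination of the weights in $I$. We can therefore write
$$w=Aw_I+e,\qquad\|e\|_\infty\le2\rho,$$
where $A\in\{0,\pm1\}^{k\times r}$ has the identity in the rows $I$ and zeros outside the rows $J$. The integer matrix $XA$ has rank $r$ and entries of magnitude at most $|J|$. Moreover $\|XAw_I\|_\infty\le2+2k\rho\le4k\rho$. Cramer's rule, applied to $r$ independent rows, gives
$$\|w_I\|_\infty\le4k\rho\,r!\,|J|^{r-1}.$$
Thus $\|w\|_1\le r|J|\,\|w_I\|_\infty+2k\rho\le k\rho\,(1/\eta)^{O(\log(1/\eta))}$. Finally $|w_0|\le1+\|w\|_1$. ∎

## 5 A hard source of width two

From now on $d\ge2$, and $\epsilon$ is sufficiently small in terms of $d$. Put
$$r=d+1,\qquad\ell=8d^2,\qquad K=4\ell r.$$

**An alternating list.** For an integer $s\ge1$, let $g_s$ be the following width-one list. It tests $3\ell s$ variables in order and is decided by the first one that equals $1$. The first $\ell s$ variables, called the *prefix*, have label $+1$. The rest form $s$ pairs of blocks, with $\ell$ variables per block. In each pair one block has label $-1$ and the other has label $+1$. The default is $g_s(0)=-1$.

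The next lemma is Beigel's argument for ODD-MAX-BIT [1], with some slack allowed.

**Lemma 6** *Let $q$ have degree at most $d$ and let $M>0$. If $|q(0)|\ge M$ and $g_sq\ge-M/2$ everywhere, then $\max|q|\ge2^sM$.*

**Proof:** Suppose $y$ vanishes on the prefix and on the first $i\ge1$ pairs, and $|q(y)|=M'\ge M$. Assume $q(y)>0$; the other case is symmetric. Setting one variable of the negative block in pair $i$ to $1$ makes $g_s=-1$, and hence makes $q\le M'/2$.

Let $P(p)$ be the mean of $q$ when the bits of this block are independently $1$ with probability $p$ and the other bits agree with $y$. Then $P$ has degree at most $d$, and $P'(0)\le-\ell M'/2=-4d^2M'$. Markov's inequality for polynomials says $|P'(0)|\le2d^2\max_{[0,1]}|P|$. So some setting of the block has $|q|\ge2M'$. The resulting point vanishes on the prefix and the first $i-1$ pairs. Start at $y=0$ and repeat $s$ times. ∎

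**The target.** Put $s=\lfloor\log(1/\epsilon)/(2K)\rfloor$ and assume $\epsilon^{-16K}\le m\le\mathrm{tow}(s/2)$. Define
$$s_*=\left\lfloor\frac{\log m}{4K}\right\rfloor,\qquad s_1=s,\qquad s_{j+1}=\min\{\lfloor2^{s_j/4}\rfloor,\,s_*\}.$$
This sequence is nondecreasing, and by induction $s_j\ge\min\{s_*,16\,\mathrm{tow}(j)\}$. Hence $s_j=s_*$ for $j\ge s/2$, and
$$2^{(s_1+\cdots+s_s)/2}\ge m^{\Omega(s)}.\tag{4}$$

The list $f$ has $s$ *levels*, each consisting of $r$ *groups* on disjoint variables. A group of level $j$ has a *trigger* variable $u$ and $3\ell s_j$ *inner* variables $y$. Its rules are those of $g_{s_j}(y)$, including the default, each conjoined with $u$. The levels appear in the order $s,s-1,\dots,1$, and the final default is $-1$. Thus the first group whose trigger is on determines the label. The list has width two and $O(\log^2m)$ rules.

Let $x$ denote all of these variables. It is uniformly distributed, so $\tau=1$. Let $\Omega_j$ be the subcube on which all triggers of levels greater than $j$ are off, and put $\beta=\mathcal U(\Omega_0)=2^{-rs}$.

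**The irrelevant variables.** We first construct two distributions that a heavy vote can separate but a light vote can barely distinguish.

**Lemma 7** *On $O(\log m)$ new variables there are distributions $\mu_+,\mu_-$, each with $\mathrm{polylog}(m)$ support points, and a number $W$ with $m\le W\le m^{O(1)}$, such that:*

*(i) some vote $G_0$ of weight at most $W$ equals $+1$ on the support of $\mu_+$ and $-1$ on the support of $\mu_-$;*

*(ii) every vote $F$ on these variables has $|\mathbf E_{\mu_+}F-\mathbf E_{\mu_-}F|\le4\|F\|/W$.*

**Proof:** Let $g=g_{\lceil\log m\rceil}$, and let $G_0$ have least weight $W$ subject to $gG_0\ge1$. Lemma 6 gives $W\ge m$, and the standard vote gives $W\le m^{O(1)}$.

By the minimax theorem, some distribution $\mu$ has $|\mathbf E_\mu[gh]|\le1/W$ for all $h\in\mathcal H$ on these variables. Only the correlations of $g$ with monomials of degree at most $d$ matter. By Carathéodory's theorem we may therefore take $\mu$ to have $\mathrm{polylog}(m)$ support points. Since $\mathbf E_\mu[gG_0]\le1$, we have $gG_0=1$ on this support.

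Let $\mu_\pm$ be $\mu$ conditioned on $g=\pm1$. This gives (i). Part (ii) follows from $|\mathbf E_\mu g|\le1/W$ and the identity
$$\mathbf E_{\mu_+}h-\mathbf E_{\mu_-}h=2\mathbf E_\mu[gh]-\mathbf E_\mu[g]\,(\mathbf E_{\mu_+}h+\mathbf E_{\mu_-}h).\qquad∎$$

Let $\nu_\pm$ be the equal mixture of $\mu_\pm$ and the uniform distribution on its support. Call $x$ *exceptional* if $x\in\Omega_1$ and $f(x)=+1$. Given $x$, draw the following independently.

- A *hint* bit $z$. It is the indicator of $f(x)=+1$, flipped with probability $\beta^4$.
- A *decoy* $v$. It is drawn from $\nu_-$ if $x$ is exceptional, and from $\nu_{f(x)}$ otherwise.
- A *tag* of $2m$ bits. If $x$ is exceptional, exactly one uniformly chosen bit is $1$. Otherwise all are $0$.

This uses fewer than $3m$ variables. Any others are set to $0$, which completes the definition of $\mathcal D$.

The hint makes AdaBoost's loss small from the first round on. The decoy and tags let it fit the sample without learning level 1. The tags act like the per-example coordinates in [10].

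Smooth boosting can make progress using the relevant variables alone.

**Lemma 8** *With probability at least $0.99$ over a sample of any size, every $\epsilon^{-2}$-smooth reweighting admits a hypothesis of advantage at least $\epsilon$.*

**Proof:** Let $V$ be the standard vote of level 1 and the final default. These comprise at most $Ks$ rules, so $\|V\|\le2^{Ks}-1$. Let $p=\lceil3\log(1/\epsilon)\rceil$, which is at most $\ell s_2$. Summing over the groups $(u,y)$ of levels $2,\dots,s$, set
$$G=V+2^{Ks}\sum_{(u,y)}u\,(y_1+\cdots+y_p).$$
Then $\|G\|\le\epsilon^{-1/2}(1+rsp)$.

Let $E$ be the event that one of these groups has $y_1=\cdots=y_p=0$. Outside $E$ we have $fG\ge1$. Indeed, on $\Omega_1$ we have $G=V$, and elsewhere a prefix rule decides, so $f=1$ and $G\ge1$.

With probability at least $0.99$, the sample frequency of $E$ is at most $100rs\epsilon^3$. Every $\epsilon^{-2}$-smooth $P$ then satisfies
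$$\mathbf E_P[fG]\ge1-100rs\epsilon\,(1+\|G\|)\ge1/2.$$
The discriminator lemma gives advantage at least $1/(2\|G\|)\ge\epsilon$. ∎

## 6 Light votes with low loss are inaccurate

Call a sample of size $m$ *typical* if each of the following events has sample frequency within $m^{-1/3}$ of its probability:

- the event that the hint is flipped;
- each event $\{x\in Q,\ P(x)\ge0,\ z=0,\ \text{decoy}=v\}$, where $Q$ is a subcube and $P$ has degree at most $d$.

This family has VC dimension $\mathrm{polylog}(m)$, so a sample is typical with probability at least $0.9$.

**Lemma 9** *Fix a typical sample. Let $F$ be a vote that uses only tag bits seen in the sample, and put $\Lambda=\ln(1/Z(F))$. If $Z(F)\le3\beta^2$ and $\|F\|\le6W\Lambda$, then $\mathrm{sgn}(F)$ has error greater than $\epsilon$ under $\mathcal D$.*

**Proof:** Suppose the error is at most $\epsilon$. Let $F_v(x)$ be the value of $F$ with decoy $v$, hint $0$ and tag $0$. For a subcube $Q$, put
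$$N_v(Q)=\big(\mathbf E[F_v^2\mid Q]\big)^{1/2},\qquad N_j=\mathbf E_{v\sim\mu_-}N_v(\Omega_j).$$
We will prove that for $1\le j\le s$,
$$N_j\ge2^{(s_1+\cdots+s_j)/2}\Lambda.\tag{5}$$
Since $N_s\le\|F\|\le m^{O(1)}\Lambda$, this contradicts (4) when $\epsilon$ is small.

**Margins on a subcube.** Let $Y$ be a mean-zero polynomial of degree at most $d$ in uniform bits. Then $\|Y\|_1\ge e^{-d}\|Y\|_2$ [19, Theorem 9.22]. The Paley–Zygmund inequality, applied to $Y^+=\max\{Y,0\}$, gives
$$\Pr[Y\ge a\|Y\|_2]\ge a,\qquad a=e^{-2d}/16.$$

Suppose $f$ has the constant value $\sigma$ on $Q$. Let $A_v(Q)$ and $\Delta_v(Q)$ be the mean and standard deviation of $fF_v$ on $Q$, and put $\theta_v(Q)=a\Delta_v(Q)-A_v(Q)$. Then
$$\Pr[-fF_v\ge\theta_v(Q)\mid Q]\ge a.\tag{6}$$
By definition $A_v\ge a\Delta_v-\theta_v^+$, and hence also $A_v\ge|A_v|-2\theta_v^+$. Averaging these and using $N_v\le|A_v|+\Delta_v$ gives
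$$A_v(Q)\ge\tfrac a2N_v(Q)-2\theta_v(Q)^+.\tag{7}$$

Let $\pi_\sigma=\Pr[z=0\mid f=\sigma]$, so $\pi_+=\beta^4$ and $\pi_-=1-\beta^4$. Suppose further that $Q$ has no exceptional points and that $\pi_\sigma\mathcal U(Q)\ge m^{-1/4}$. For each $v$ in the support of $\mu_\sigma$, consider the event
$$\{x\in Q,\ -\sigma F_v(x)\ge\theta_v(Q),\ z=0,\ \text{decoy}=v\}.$$
By (6) its probability is at least $a\pi_\sigma\mathcal U(Q)\nu_\sigma(v)$. This exceeds $2m^{-1/3}$, because $\nu_\sigma(v)\ge1/\mathrm{polylog}(m)$. Its sample frequency is therefore at least half as large. These events are disjoint and $\nu_\sigma\ge\mu_\sigma/2$, so
$$Z(F)\ge\tfrac a4\,\pi_\sigma\,\mathcal U(Q)\;\mathbf E_{v\sim\mu_\sigma}e^{\theta_v(Q)}.\tag{8}$$

**The subcubes of level $j$.** Let $S$ be a nonempty set of groups of level $j$, and let $y\in\{0,1\}^{3\ell s_j}$. Define $Q_{S,y}\subseteq\Omega_j$ by three conditions. The level-$j$ triggers that are on are exactly those of $S$. The earliest group in $S$ has inner variables $y$. The other groups in $S$ have inner variables $0$. On this subcube $f=g_{s_j}(y)$, and
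$$\beta^4\,\mathcal U(Q_{S,y})\ge2^{-5rs-3\ell rs_j}\ge2^{-Ks_j}\ge m^{-1/4}.\tag{9}$$

For group $i$ of level $j$, let $O_i$ be the substitution $u=0$, and let $R_i$ be the substitution $u=1,\ y=0$. Every monomial of degree at most $d$ misses one of the $r=d+1$ groups. Hence $\prod_i(O_i-R_i)$ annihilates the restriction of $F_v$ to $\Omega_j$. Expanding the product and using the triangle inequality gives
$$N_v(\Omega_{j-1})\le\sum_{S\ne\emptyset}N_v(Q_{S,0}).\tag{10}$$

The subcube $Q_{S,y}$ fixes fewer than $Ks_j$ of the variables free in $\Omega_j$. The mean of $F_v$ on it is thus a signed sum of at most $(Ks_j)^d$ Fourier coefficients of $F_v$ on $\Omega_j$. Consequently
$$|\mathbf E[F_v\mid Q_{S,y}]|\le(Ks_j)^d\,N_v(\Omega_j).\tag{11}$$

**Case I: $j=1$.** Here the growth is forced by accuracy. Apply (8) to $\Omega_0$, where $f=-1$. By Markov's inequality, with probability at least $3/4$ over $v\sim\mu_-$ we have $e^{\theta_v(\Omega_0)}\le32Z(F)/(a\beta)$. For these $v$,
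$$N_v(\Omega_0)\ge A_v(\Omega_0)\ge\Lambda-\ln\frac{32}{a\beta}\ge\frac\Lambda3.$$
The last step uses $Z(F)\le3\beta^2$.

Let $e_v=\Pr_{\mathcal U}[x\in\Omega_1\text{ and }fF_v<0]$. On $\Omega_1$ the decoy has law $\nu_-$, the hint is $0$ with probability at least $\beta^4$, and the tag is zero or unseen with probability at least $1/2$. Therefore $\epsilon\ge(\beta^4/4)\mathbf E_{\mu_-}e_v$. So with probability at least $3/4$ we have $e_v\le16\epsilon/\beta^4$.

Fix $v$ with both properties. Since $2^{-Ks}\ge\sqrt\epsilon$, inequality (9) shows that $e_v<a\,\mathcal U(Q_{S,y})$ for all subcubes of level 1. By (6), each of them has $\theta_v\le0$.

Use (10) to choose $S$ with $N_v(Q_{S,0})\ge2^{-r}\Lambda/3$, and put $q(y)=\mathbf E[F_v\mid Q_{S,y}]$. This polynomial has degree at most $d$. By (7), we have $g_sq\ge0$ and $|q(0)|\ge a2^{-r}\Lambda/6$. Lemma 6 and (11) now give
$$N_v(\Omega_1)\ge\frac{a\,2^{s-r}\Lambda}{6(Ks)^d}\ge2\cdot2^{s/2}\Lambda.$$
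This holds with probability at least $1/2$ over $v\sim\mu_-$, which proves (5) for $j=1$.

**Case II: $j\ge2$.** Here the growth is forced by the exponential loss. By induction,
$$N_{j-1}\ge2^{s_{j-1}/2}\Lambda\ge s_j^2\Lambda,$$
and $\Lambda\ge1$. Put $M=a2^{-r-2}N_{j-1}$. Since $s_j\ge s$ is large,
$$2Ks_j+24\Lambda\le M/2.\tag{12}$$

No subcube $Q=Q_{S,y}$ of level $j$ contains an exceptional point. Let $\sigma=g_{s_j}(y)$. Jensen's inequality, (8), (9) and $Z(F)\le1$ yield
$$\mathbf E_{\mu_\sigma}\theta_v(Q)^+\le\ln\big(1+\mathbf E_{\mu_\sigma}e^{\theta_v(Q)}\big)\le\ln\big(1+4\cdot2^{Ks_j}/a\big)\le Ks_j.$$
Thus (7) gives
$$\mathbf E_{\mu_\sigma}A_v(Q)\ge\tfrac a2\,\mathbf E_{\mu_\sigma}N_v(Q)-2Ks_j.\tag{13}$$

Use (10) to choose $S$ with $\mathbf E_{\mu_-}N_v(Q_{S,0})\ge2^{-r}N_{j-1}$, and put
$$q(y)=\mathbf E_{v\sim\mu_-}\mathbf E[F_v\mid Q_{S,y}].$$
Since $g_{s_j}(0)=-1$, inequalities (12) and (13) give $|q(0)|\ge2M-2Ks_j\ge M$.

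For each fixed $x$, the map $v\mapsto F_v(x)$ is a vote of weight at most $6W\Lambda$. By Lemma 7(ii), replacing $\mu_-$ by $\mu_+$ changes $q(y)$ by at most $24\Lambda$. Hence (12) and (13) give, for every $y$,
$$g_{s_j}(y)q(y)\ge-2Ks_j-24\Lambda\ge-M/2.$$
Lemma 6 and (11) now show that
$$N_j\ge\frac{2^{s_j}M}{(Ks_j)^d}\ge2^{s_j/2}N_{j-1}.$$
This proves (5), and with it the lemma. ∎

## 7 Assembling the proofs

**Proof of Theorems 1 and 2:** Take $\eta=(\epsilon/(400\tau))^2$, let $V$ be given by Lemma 3 or Lemma 5, and put $G=\ln(400/\epsilon)\,V$. Then $fG\ge0$ everywhere, and by (3),
$$\mathbf E_{\mathcal D}[e^{-fG}]\le\epsilon/400+\tau\sqrt\eta=\epsilon/200.$$
Apply Lemma 1. ∎

**Proof of Theorem 3:** Use the source of Section 5, with $c_1=16K$ and $c_2=1/(5K)$.

For (a), fix a typical sample. The hint has training error at most $2\beta^4$, so the first weak hypothesis does too. By (1), for every $t\ge1$,
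$$Z(F_t)\le Z(F_1)\le2\sqrt{2\beta^4}\le3\beta^2.$$

Add to the vote $G_0$ of Lemma 7 twice the sum of the tag bits seen in the sample. On a nonexceptional training example the result equals $f$. On an exceptional one it equals $-1+2=f$. Its weight is at most $W+2m\le3W$. Lemma 2 therefore gives
$$\|F_t\|\le6W\ln(1/Z(F_t))$$
for every $t$. AdaBoost does not use unseen tag bits, because they are constant on the sample. So Lemma 9 applies in every round. If AdaBoost stopped with a hypothesis $h$ of advantage $1$, the lemma would apply to a large multiple of $h$.

For (b), Lemma 8 shows that MadaBoost reaches training error $\epsilon/2$ in $O(\epsilon^{-3})$ rounds. With at least $\epsilon^{-6}\log n$ examples and $\delta=0.01$, the term (2) is below $\epsilon/2$. ∎

**Proof of Theorem 4:** Apply Lemma 4 with $\epsilon/600$ in place of $\epsilon$, and then Lemma 1. ∎

## 8 Remaining questions

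Long and Servedio suggested proving that AdaBoost is in fact smooth on their sources. Theorem 1 gives the learning guarantee without deciding that question.

In Theorem 3 the source depends on the sample size, and the irrelevant variables are correlated with the label, as the model permits. The theorem does not cover irrelevant variables that are independent and uniform. Its polynomial bound for MadaBoost concerns the sources constructed here, and we make no such claim for all lists of width two.
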